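# A short proof of the fixed-dimension limit theorems for penalized likelihood in the Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of Yuan & Lin's (2007) limit theorem for the lasso-type estimator of a Gaussian concentration matrix, in their setting of fixed dimension and $n^{1/2}\lambda\to\lambda_0<\infty$. Their printed statement omits a factor $1/2$, which we restore. With probability tending to one, the rescaled error is exactly the minimizer of the limiting criterion at a slightly perturbed noise matrix, so the result follows by continuous mapping. No expansion of the log-determinant and no theorem on the convergence of minimizers is needed. The first-order conditions also give a direct proof that the garrote-type estimator, started from the inverse sample covariance matrix, has the oracle property when $n\lambda\to\infty$ and $n^{1/2}\lambda\to0$.

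*Some key words*: Covariance selection; Graphical lasso; Karush–Kuhn–Tucker conditions; Nonnegative garrote; Oracle property.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent copies of $X=(X^{(1)},\ldots,X^{(p)})\sim\mathcal N_p(\mu,\Sigma)$, where $\Sigma$ is positive definite. The zeros of $C=(c_{ij})=\Sigma^{-1}$ mark the missing edges of the conditional independence graph of $X$. Yuan & Lin (2007) introduced two penalized likelihood estimators of $C$. Their main result, Theorem 1, identifies the limiting distribution of the first, now called the graphical lasso. Their Theorem 2 states that the second, a nonnegative garrote, behaves asymptotically as if the graph were known.

Their proofs follow Knight & Fu (2000). The criterion is expanded around $C$, and a theorem on convex random functions then turns convergence of the criterion into convergence of its minimizer; see Hjort & Pollard (1993) for results of this kind. Hejný et al. (2026) obtain the limit for more general penalties and distributions, together with convergence of the selected pattern. They specialize a theory of penalized M-estimation that rests on stochastic differentiability and tightness (Hejný et al., 2025). Fan et al. (2009) prove oracle properties for related penalties.

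In this paper we prove both theorems from the first-order conditions alone. For the lasso-type estimator, one matrix multiplication turns these conditions into those of the limiting problem. The only probabilistic tools are the central limit theorem, Slutsky's lemma and the continuous mapping theorem.

The ingredients have precedents. Reading an optimality condition as a perturbation of its linearization goes back to Robinson (1980), and King & Rockafellar (1993) and Shapiro (1993) developed general asymptotic theory along these lines. Continuity of proximal maps (Moreau, 1965) underlies the treatment of penalized estimators by Quaini & Trojani (2022). Banerjee et al. (2008) showed that the inverse of the graphical lasso estimator lies entrywise within $\lambda$ of the sample covariance matrix, and Janková & van de Geer (2015) inverted its first-order conditions to remove its bias. Our contribution is to combine these ideas so that the general theory can be dispensed with.

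Throughout, $p$ is fixed, $n>p$, and $\lambda=\lambda_n\geqslant0$ is nonrandom. We write $\|\cdot\|$ for the Frobenius norm and
$$\bar A=(\bar a_{ij})=\frac1n\sum_{k=1}^n(X_k-\bar X)(X_k-\bar X)'.$$
This matrix is almost surely positive definite and is unchanged by a shift of the data, so we take $\mu=0$. By the central limit theorem,
$$W_n=n^{1/2}(\bar A-\Sigma)\to W\tag{1}$$
in distribution, where $W$ is a symmetric centred normal matrix with $\operatorname{cov}(w_{ij},w_{kl})=\operatorname{cov}(X^{(i)}X^{(j)},X^{(k)}X^{(l)})$. As in the asymptotic arguments of Yuan & Lin, which also rely on (1), the data are not rescaled.

## 2. METHODOLOGY

### 2·1. *Lasso-type estimator*

On the positive definite matrices, the function
$$l(M)=-\log|M|+\operatorname{tr}(M\bar A)$$
is strictly convex, has gradient $\bar A-M^{-1}$, and tends to infinity as $M$ becomes singular or unbounded. Hence each estimator below exists, is unique, and satisfies its first-order conditions.

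The lasso-type estimator $\hat C$ minimizes
$$l(M)+\lambda\sum_{i\ne j}|m_{ij}|.\tag{2}$$
Let $\operatorname{Sgn}(x)$ denote the subdifferential of $|x|$, which is $\{\operatorname{sign}(x)\}$ for $x\ne0$ and $[-1,1]$ for $x=0$. The first-order conditions say that, for some symmetric $Z$ with zero diagonal,
$$\hat C^{-1}=\bar A+\lambda Z,\qquad z_{ij}\in\operatorname{Sgn}(\hat c_{ij})\quad(i\ne j).\tag{3}$$

### 2·2. *Nonnegative garrote-type estimator*

Let $\tilde C=\bar A^{-1}$. Its entries are almost surely nonzero because $\bar A$ has a density. The garrote-type estimator, also written $\hat C$, minimizes
$$l(M)+\lambda\sum_{i\ne j}m_{ij}/\tilde c_{ij}\qquad\text{subject to}\qquad m_{ij}/\tilde c_{ij}\geqslant0.\tag{4}$$
Put $G=\hat C^{-1}-\bar A$. For $i\neq j$, the derivative of (4) at $\hat C$ with respect to the ratio $m_{ij}/\tilde c_{ij}=m_{ji}/\tilde c_{ji}$ is $2(\lambda-\tilde c_{ij}g_{ij})$. The first-order conditions are therefore
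$$g_{ii}=0;\qquad\text{for }i\ne j,\quad\tilde c_{ij}g_{ij}\leqslant\lambda,\ \text{ with equality if }\hat c_{ij}\ne0.\tag{5}$$

### 2·3. *Illustration*

For $p=2$, equation (3) can be solved by hand. The diagonal of $\hat C^{-1}$ is that of $\bar A$, and its off-diagonal entry $a$ has the sign opposite to that of $\hat c_{12}$. Hence
$$a=\operatorname{sign}(\bar a_{12})(|\bar a_{12}|-\lambda)_+,\qquad\hat c_{12}=-\frac{a}{\bar a_{11}\bar a_{22}-a^2}.$$
If $\Sigma=I$ and $n^{1/2}\lambda\to\lambda_0$, then, in distribution,
$$n^{1/2}\hat c_{12}\to-\operatorname{sign}(w_{12})(|w_{12}|-\lambda_0)_+,\qquad w_{12}\sim\mathcal N(0,1).\tag{6}$$
This gives an independent check of the constant in Theorem 1.

## 3. ASYMPTOTIC THEORY

Fix $\lambda_0\in[0,\infty)$. For symmetric $p\times p$ matrices $H$ and $U$, define
$$V_H(U)=\tfrac12\operatorname{tr}(U\Sigma U\Sigma)+\operatorname{tr}(UH)+\lambda_0\sum_{i\ne j}\{u_{ij}\operatorname{sign}(c_{ij})I(c_{ij}\ne0)+|u_{ij}|I(c_{ij}=0)\}.\tag{7}$$
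Diagonalizing $\Sigma$ shows that $\operatorname{tr}(U\Sigma U\Sigma)\geqslant\sigma^2\|U\|^2$, where $\sigma>0$ is the smallest eigenvalue of $\Sigma$. Thus $V_H$ is strongly convex and has a unique minimizer $\phi(H)$ among symmetric matrices. By the first-order conditions, $U=\phi(H)$ if and only if
$$\Sigma U\Sigma+H+\lambda_0Z=0\tag{8}$$
for some symmetric $Z$ with zero diagonal whose off-diagonal entries satisfy
$$z_{ij}=\operatorname{sign}(c_{ij})\ \text{ if }c_{ij}\ne0,\qquad z_{ij}\in\operatorname{Sgn}(u_{ij})\ \text{ if }c_{ij}=0.\tag{9}$$

The following is the usual Lipschitz property of a proximal map. It is proved, with all the other results, in the Appendix.

**LEMMA 1.** *For symmetric $H_1$ and $H_2$, $\ \|\phi(H_1)-\phi(H_2)\|\leqslant\sigma^{-2}\|H_1-H_2\|$.*

**THEOREM 1.** *Let $\hat C$ minimize (2), and suppose that $n^{1/2}\lambda\to\lambda_0\in[0,\infty)$. There are random symmetric matrices $W_n^*=W_n+o_p(1)$ such that*
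$$\operatorname{pr}\{n^{1/2}(\hat C-C)=\phi(W_n^*)\}\to1.\tag{10}$$
*Consequently, in distribution,*
$$n^{1/2}(\hat C-C)\to\phi(W)=\arg\min_{U=U'}V_W(U).$$

Yuan & Lin (2007) print (7) without the factor $1/2$, which was lost in their expansion of $\log(1+x)$. Their criterion equals $V_W(2U)/2$, so its minimizer is $\phi(W)/2$. In the setting of §2·3, the terms of $V_W$ involving $u_{12}$ are $u_{12}^2+2u_{12}w_{12}+2\lambda_0|u_{12}|$. Their minimizer agrees with (6), whereas the printed criterion gives half of it. The statement as printed is therefore false, and Theorem 1 is its corrected form under the same hypotheses. The correction does not change the signs or zeros of the limit, and it agrees with the constant in Hejný et al. (2026, Theorem 3.2).

The proof of Theorem 1 does not use normality. It applies to any positive definite statistic $\bar A$ that satisfies (1) for some positive definite $\Sigma$ and some limit $W$.

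Yuan & Lin also read off from their theorem the limit of $\operatorname{pr}(\hat c_{ij}=0)$ for a missing edge. As Hejný et al. (2024) point out for regression, such a conclusion needs more than convergence in distribution. The exact representation (10), combined with their convexity argument, supplies it. The result is also covered by the general theory in Hejný et al. (2026).

**COROLLARY 1.** *For Gaussian data and under the conditions of Theorem 1, the matrix of signs of $\hat C-C$ converges in distribution to the matrix of signs of $\phi(W)$. In particular, if $c_{ij}=0$, then $\operatorname{pr}(\hat c_{ij}=0)\to\operatorname{pr}\{\phi(W)_{ij}=0\}$.*

For the garrote-type estimator we need one matrix inequality.

**LEMMA 2.** *If $A$ and $B$ are positive definite and $x=\|B-A\|/\|A\|$, then*
$$\frac{x^2}{1+x}\leqslant\operatorname{tr}\{(B-A)(A^{-1}-B^{-1})\}.$$

Let $L$ be the space of symmetric matrices that vanish wherever $C$ does. The maximum likelihood estimator for the true graph, $\hat C^{\rm true}$, minimizes $l$ over the positive definite members of $L$.

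**THEOREM 2.** *Let $\hat C$ minimize (4) with $\tilde C=\bar A^{-1}$, and suppose that $\lambda\to0$ and $n\lambda\to\infty$.*

(a) *With probability tending to one, $\hat C$ and $C$ have the same zero entries. Moreover, $\hat C-\hat C^{\rm true}=O_p(\lambda)$.*

(b) *If also $n^{1/2}\lambda\to0$, then $n^{1/2}(\hat C-C)$ and $n^{1/2}(\hat C^{\rm true}-C)$ converge in distribution to the same centred normal matrix.*

This contains Theorem 2 of Yuan & Lin (2007), which assumes $n^{1/2}\lambda\to0$ for selection as well as for estimation.

## 4. COMPARISON WITH QUADRATIC APPROXIMATION

A proof by quadratic approximation must control a random function. It expands the log-determinant and the penalty at each fixed $U$. It must then make the approximation locally uniform and prevent the minimizer from escaping to infinity. These last two tasks are the content of the convexity theorem invoked at the end of Yuan & Lin's proof, and of the regularity and tightness conditions in the M-estimation approach. The approach through generalized equations relies instead on a nonsmooth implicit function theorem.

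The proof of Theorem 1 examines only the single point $\hat C$. Because $Z$ is bounded, (3) already shows that $\hat C$ is consistent. The identity
$$(\hat C^{-1}-\Sigma)\hat C\Sigma=-\Sigma(\hat C-C)\Sigma\tag{11}$$
replaces the expansion of the log-determinant. The penalty needs no expansion, because the same matrix $Z$ serves in both (3) and (8). All that remains is the continuity of the fixed, nonrandom map $\phi$, which Lemma 1 obtains by subtracting two equations.

## APPENDIX

### *Proofs*

*Proof of Lemma 1.* For $k=1,2$, let $U_k=\phi(H_k)$ and let $Z_k$ be as in (8) and (9). Put $D=U_1-U_2$. Since $\operatorname{Sgn}$ is nondecreasing, (9) gives $\operatorname{tr}\{D(Z_1-Z_2)\}\geqslant0$. Subtracting the two instances of (8) and taking the inner product with $D$, we obtain
$$\sigma^2\|D\|^2\leqslant\operatorname{tr}(D\Sigma D\Sigma)\leqslant-\operatorname{tr}\{D(H_1-H_2)\}\leqslant\|D\|\,\|H_1-H_2\|.\qquad\square$$

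*Proof of Theorem 1.* By (3),
$$n^{1/2}(\hat C^{-1}-\Sigma)=W_n+n^{1/2}\lambda Z=O_p(1),$$
so $\hat C\to C$ in probability. Put $U_n=n^{1/2}(\hat C-C)$ and define the symmetric matrix
$$W_n^*=-\Sigma U_n\Sigma-\lambda_0Z.$$
Then (8) holds by construction, with $U=U_n$ and $H=W_n^*$.

Next we check (9). If $c_{ij}=0$, then $(U_n)_{ij}=n^{1/2}\hat c_{ij}$, so the required condition is the one in (3). If $c_{ij}\ne0$ and $i\neq j$, then $z_{ij}=\operatorname{sign}(\hat c_{ij})=\operatorname{sign}(c_{ij})$ with probability tending to one. This proves (10).

Finally, by (11),
$$W_n^*=(W_n+n^{1/2}\lambda Z)\hat C\Sigma-\lambda_0Z=W_n+o_p(1),$$
because $\hat C\Sigma\to I$ in probability, $n^{1/2}\lambda\to\lambda_0$ and $Z$ is bounded. Hence $W_n^*\to W$ in distribution. Since $\phi$ is continuous, $\phi(W_n^*)\to\phi(W)$ in distribution, and by (10) so does $U_n$. $\square$

*Proof of Corollary 1.* Fix a symmetric matrix $S$ with entries in $\{-1,0,1\}$, and let $R=\{H:\operatorname{sign}\phi(H)=S\}$. The pairs $(U,Z)$ that satisfy $\operatorname{sign}(U)=S$ and (9) form a product of intervals. By (8), $R$ is the image of this set under the linear map $(U,Z)\mapsto-\Sigma U\Sigma-\lambda_0Z$. Thus $R$ is convex, and its boundary has Lebesgue measure zero.

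The normal matrix $W$ has a density on the symmetric matrices, because $\operatorname{var}\{\operatorname{tr}(UW)\}=2\operatorname{tr}(U\Sigma U\Sigma)>0$ for symmetric $U\ne0$. Therefore $\operatorname{pr}(W_n^*\in R)\to\operatorname{pr}(W\in R)$, and (10) completes the proof. $\square$

*Proof of Lemma 2.* Put $D=B-A$ and $N=A^{-1/2}DB^{-1/2}$. Since $A^{-1}-B^{-1}=A^{-1}DB^{-1}$, the trace in the lemma equals $\|N\|^2$. The squared operator norms of $A^{1/2}$ and $B^{1/2}$ are at most $\|A\|$ and $\|B\|$, so $D=A^{1/2}NB^{1/2}$ gives
$$\|D\|^2\leqslant\|A\|\,\|B\|\,\|N\|^2\leqslant\|A\|^2(1+x)\|N\|^2.\qquad\square$$

*Proof of Theorem 2.* We first compare $\hat C$ with the initial estimator, as Amann & Schneider (2018, Lemma 1) do for the adaptive lasso in regression. For $i\ne j$, (5) gives $\tilde c_{ij}g_{ij}\leqslant\lambda$ and $\hat c_{ij}g_{ij}=\lambda\hat c_{ij}/\tilde c_{ij}\geqslant0$. Hence
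$$\operatorname{tr}\{(\tilde C-\hat C)G\}\leqslant p^2\lambda.$$
Lemma 2 with $A=\tilde C$ and $B=\hat C$ gives $x^2/(1+x)\leqslant p^2\lambda$, so $x^2\leqslant2p^2\lambda$ as soon as $p^2\lambda\leqslant1/2$. Also $\tilde C-C=\tilde C(\Sigma-\bar A)C=O_p(n^{-1/2})$. It follows that $\hat C-\tilde C=O_p(\lambda^{1/2})$, that $\hat C\to C$ in probability, and that
$$G=\hat C^{-1}(\tilde C-\hat C)\bar A=O_p(\lambda^{1/2}).$$

The zeros can now be read from the first-order conditions, as in Zou (2006). If $c_{ij}=0$, then
$$\tilde c_{ij}g_{ij}/\lambda=O_p\{(n\lambda)^{-1/2}\}=o_p(1).$$
With probability tending to one, the inequality in (5) is therefore strict and $\hat c_{ij}=0$. If $c_{ij}\ne0$ and $i\ne j$, then $\hat c_{ij}\ne0$ with probability tending to one, and on that event $g_{ij}=\lambda/\tilde c_{ij}=O_p(\lambda)$. This proves the first claim of (a). It also shows that $\Pi G=O_p(\lambda)$, where $\Pi$ is the orthogonal projection of the space of all $p\times p$ matrices onto $L$.

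Now write $B=\hat C^{\rm true}$, whose first-order condition is $\Pi(B^{-1}-\bar A)=0$. On the event $\hat C\in L$,
$$\operatorname{tr}\{(B-\hat C)(\hat C^{-1}-B^{-1})\}=\operatorname{tr}\{(B-\hat C)\,\Pi G\}\leqslant\|B-\hat C\|\,\|\Pi G\|.$$
Lemma 2 with $A=\hat C$ gives $x/(1+x)\leqslant\|\hat C\|\,\|\Pi G\|=O_p(\lambda)$. Since $\lambda\to0$, we conclude that $B-\hat C=O_p(\lambda)$, which completes (a).

Under the condition of (b), $n^{1/2}(B-\hat C)=o_p(1)$, so it remains only to verify the classical asymptotic normality of $B$. The matrix $Y_n=n^{1/2}(B-C)$ lies in $L$ and satisfies
$$\Pi(\Sigma Y_nB^{-1})=n^{1/2}\,\Pi(\Sigma-B^{-1})=-\Pi W_n.$$
By (a), $B\to C$ in probability, so the linear operator $U\mapsto\Pi(\Sigma UB^{-1})$ on $L$ converges in probability to $T:U\mapsto\Pi(\Sigma U\Sigma)$. The operator $T$ is invertible because $\operatorname{tr}\{U\,T(U)\}\geqslant\sigma^2\|U\|^2$ on $L$. Hence $Y_n\to-T^{-1}(\Pi W)$ in distribution, and this limit is centred normal. $\square$
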